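# How well can the adversarial discrepancy be computed?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adversarial robustness; Unsupervised domain adaptation; Hardness of approximation; Optimal transport; Zonotopes

## Abstract

The adversarial discrepancy (AD) of Shi and Liu controls the transfer of adversarial robustness between domains. For linear models it can be estimated at the parametric rate, and under the squared loss its non-adversarial counterpart is an eigenvalue. We ask how well AD can be computed in this setting, and we find a sharp threshold. Suppose that two samples in the unit ball of $\mathbb R^d$, with $N$ points in total, have AD at most $N^{-b}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best upper bound on AD that polynomial time can guarantee is
$$N^{-\max\{0,\ (2b-1)/3,\ b-1\}},$$
up to factors $N^{o(1)}\mathrm{poly}(d)$. In particular, AD can be approximated within a factor $N^{1+o(1)}\sqrt d$, but not within $N^{1-\delta}\mathrm{poly}(d)$. The hardness holds for every fixed attack radius, even when the standard discrepancy is zero. The matching algorithm computes one eigenvalue and solves one transport problem. Its analysis rests on a reverse inequality between a transport distance and the Hausdorff distance of zonotopes, with exponents that do not depend on the dimension.

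## 1. Introduction

Unsupervised domain adaptation (UDA) uses labeled source data to learn a predictor for an unlabeled target domain. Its guarantees contain a discrepancy between the two domains [4,16]. To evaluate such a guarantee, one must be able both to estimate the discrepancy from samples and to compute the estimate. Linear regression with the squared loss is the standard case in which both are possible, because the discrepancy is the spectral norm of a difference of second-moment matrices [8,16].

Shi and Liu [20] introduce the adversarial discrepancy (AD) for adversarially robust UDA. For linear regression they bound its sampling error by $O(m^{-1/2})$ for a sample of size $m$. Their algorithm evaluates an approximation of AD by gradient ascent. Such a search can exhibit a large discrepancy, but a generalization bound needs a proof that the discrepancy is small. This leads to the following question.

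> If the AD between two samples is small, how small can an efficient algorithm prove it to be?

We answer the question for linear regression. Table 1 summarizes the answer. Its first transition occurs exactly at the level $N^{-1/2}$ of the sampling error. Smaller values also matter, since the method of [20] trains features to minimize the empirical discrepancy.

**Table 1.** The best upper bound on AD that polynomial time can guarantee, up to factors $N^{o(1)}\mathrm{poly}(d)$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| AD is at most $N^{-b}$, with | $b\le 1/2$ | $1/2\le b\le2$ | $b\ge2$ |
|---|---|---|---|
| Best provable bound | $1$ | $N^{-(2b-1)/3}$ | $N^{-(b-1)}$ |

**Contributions.**

- We determine the threshold in Table 1, and with it the optimal exponent of $N$ in the approximation ratio of AD.
- We give a deterministic algorithm that attains the threshold. For its analysis, we prove a reverse inequality between transport and zonotope distances.
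- We construct matching hard instances whose standard discrepancy is zero. They are also hard for the approximated AD used in [20].

## 2. Related work

**Discrepancies for Domain Adaptation.** Discrepancy bounds were developed in [4,16], and [8,16] compute and minimize the squared-loss discrepancy efficiently. Wasserstein distances are an established alternative [19]. Deng et al. [10] study an adversarial $H\triangle H$ discrepancy, which has the same form as the approximated AD of [20]. Both [10] and [20] analyze statistical complexity, whereas we analyze computational complexity.

**Zonotopes.** The difficult part of AD is a Hausdorff distance between zonotopes. Bach [2] identifies this distance as the step that adds a neuron in conditional-gradient training, and studies its convex relaxations. Exact computation is NP-hard, because maximizing the Euclidean norm over a zonotope is [5]. Zonotope containment is coNP-complete [15], and is also hard when parameterized by the dimension [12]. These results do not determine the approximability of the two-sided distance, whose vanishing is easy to test. We know of no earlier matching bounds for it.

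**Reverse Inequalities.** Stability theorems for the cosine transform bound transport-type distances by a power of the zonoid distance, with an exponent of order $1/d$ [6,14]. For finite configurations in the plane, [7] compares Wasserstein and sliced Wasserstein distances with a loss quadratic in the number of points. Davidson and Dym [9] find the Hölder exponent $3/2$ for random ReLU features of multisets of bounded size. Our inequality has this exponent together with the dependence on $N$ needed to match the hardness result. Its proof uses the Radon representation of smooth functions [17,18] and hierarchical nets [13].

**Hardness of Linear Systems.** We borrow the encoding of exact covers by linear equations from Arora et al. [1]. Amplification by combining equations follows [1] and Feige and Reichman [11], who obtain nearly linear hardness for satisfying the largest number of equations. We add a finite-difference construction that converts equations into samples and controls their cancellation at every accuracy.

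## 3. Preliminaries

### 3.1. Adversarial discrepancy

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The input consists of a source sample of size $m$ and a target sample of size $n$. All points are rational and lie in the Euclidean unit ball of $\mathbb R^d$. The empirical distributions are $\widehat P$ and $\widehat Q$, and $N=m+n$.

Fix a rational radius $\varepsilon>0$ and an exponent $r\ge 1$, rational or infinite. Let $H=\{x\mapsto\langle w,x\rangle:\|w\|\le1\}$. With the squared loss, the AD of [20, Definition 4.2] is
$$
disc_{adv}=\sup_{h,h'\in H}\left|\int\sup_{\|\tilde x-x\|_r\le\varepsilon}\big(h(\tilde x)-h'(x)\big)^2\,d(\widehat P-\widehat Q)(x)\right|. \tag{1}
$$
Replacing $h'(x)$ by $h'(\tilde x)$ gives the approximated AD, denoted $disc^{apx}_{adv}$ [20, Eq. (14)]. Setting $\varepsilon=0$ gives the standard discrepancy $4\|\Gamma\|$, where
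$$\Gamma=\int xx^\top\,d(\widehat P-\widehat Q).$$
The Euclidean radius of the attack ball is $\bar\varepsilon=\varepsilon\max\{1,d^{1/2-1/r}\}$.

### 3.2. Zonotope and transport distances

A function $\phi$ is *absolutely homogeneous* if $\phi(tx)=|t|\phi(x)$ for all real $t$.

**Definition 3.1.** For a signed measure $\mu=\sum_{i=1}^Nc_i\delta_{x_i}$, let
$$
f_\mu(v)=\sum_ic_i|\langle v,x_i\rangle|,\qquad Z(\mu)=\max_{\|v\|\le1}|f_\mu(v)|,\qquad B(\mu)=\sum_i|c_i|\,\|x_i\|,
$$
$$
W(\mu)=\sup\Big\{\sum_ic_i\phi(x_i):\ \phi\text{ is 1-Lipschitz and absolutely homogeneous}\Big\}.
$$

Clearly $Z(\mu)\le W(\mu)\le B(\mu)$. We omit the argument when $\mu=\widehat P-\widehat Q$. In that case $B\le2$, and $W$ is at most the Wasserstein distance $W_1(\widehat P,\widehat Q)$. Moreover, $Z$ is the Hausdorff distance between the zonotopes $\frac1m\sum_i[-x_i^s,x_i^s]$ and $\frac1n\sum_i[-x_i^t,x_i^t]$ generated by the two samples.

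### 3.3. Complexity conventions

We call a problem *hard* if it is NP-hard under randomized polynomial-time reductions with bounded error. A hard problem has no randomized polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To approximate a number $D$ within a factor $\rho$ means to output a number in $[D,\rho D]$.

## 4. Theoretical analysis

An attack can reveal differences between domains that second moments do not.

**Example 4.1.** In $\mathbb R$, take the source sample $\{5/7,5/7\}$ and the target sample $\{1/7,1\}$. Since $5^2+5^2=1^2+7^2$, the standard discrepancy is zero. However, $Z=1/7$ and $disc_{adv}=4\varepsilon/7$.

### 4.1. The two parts of AD

Up to absolute constants, AD is the sum of a spectral term and a zonotope term. The proof is in Appendix B.1.

**Proposition 4.2.** *We have*
$$
\max\{\|\Gamma\|,\ \tfrac25\bar\varepsilon Z\}\le disc_{adv}\le4\|\Gamma\|+4\bar\varepsilon Z. \tag{2}
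$$
*If $\Gamma=0$, then also $8\varepsilon Z/\sqrt d\le disc^{apx}_{adv}\le8\varepsilon\sqrt d\,Z$.*

### 4.2. The computational threshold

**Definition 4.3.** Fix $0<a<b$ and $\kappa\in(0,\infty]$. The problem $\mathrm{Gap}(a,b,\kappa)$ is to distinguish $disc_{adv}\ge N^{-a}$ from $disc_{adv}\le N^{-b}$, on inputs with $d\le N^\kappa$. An algorithm need only be correct once $N$ exceeds a constant.

The next theorem is our main result. It and its corollaries are proved in Appendix B.5.

**Theorem 4.4 (Threshold for computing AD).** *Let $0<a<b$ and*
$$\alpha(b)=\max\Big\{0,\ \frac{2b-1}3,\ b-1\Big\}.$$

1. *If $a<\alpha(b)-\kappa/2$, then $\mathrm{Gap}(a,b,\kappa)$ can be solved in deterministic polynomial time.*
2. *If $a>\alpha(b)$, then $\mathrm{Gap}(a,b,\kappa)$ is hard for every $\kappa>0$, even when $m=n$ and $\Gamma=0$. The same hardness holds for $disc^{apx}_{adv}$.*

**Corollary 4.5 (Approximation ratio).** *For every $\delta>0$, AD can be approximated within a factor $C_\delta N^{1+\delta}\sqrt d$ in deterministic polynomial time. For all $\delta\in(0,1)$ and $c>0$, approximating it within a factor $N^{1-\delta}d^c$ is hard.*

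For Euclidean attacks, the transition at $b=1/2$ needs no restriction on the dimension.

**Corollary 4.6 (Transition at the sampling error).** *Let $r=2$. If $b>1/2$, then $\mathrm{Gap}(a,b,\infty)$ can be solved in deterministic polynomial time for $0<a<(2b-1)/5$. If $b\le1/2$, it is hard for every $a\in(0,b)$.*

**Remark 4.7.** Taking $a<b<\min\{c,1/2\}$ shows that computing AD with additive error $N^{-c}$ is hard for every $c>0$. Thus the empirical AD converges at a parametric rate [20], but no efficient algorithm evaluates it on all samples at any polynomial rate.

**Remark 4.8.** With the absolute loss in (1), AD equals $2Z$. Our proofs work directly with $Z$. The threshold and the approximation ratio therefore also hold for this loss, and for the Hausdorff distance between centered zonotopes with $N$ generators in total.

## 5. Algorithm

The algorithm replaces $Z$ by its relaxation $W$. The following theorem bounds the resulting loss. For a matrix $A$, write $A\mu=\sum_ic_i\delta_{Ax_i}$. The proof is in Appendix B.2.

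**Theorem 5.1 (Reverse inequality).** *For every $\delta>0$ there is a constant $C_\delta$ such that every signed measure $\mu$ with at most $N$ atoms in $\mathbb R^d$ satisfies*
$$
W(\mu)\le C_\delta N^\delta\min\Big\{N\sqrt d\,Z(\mu),\ \big(Nd\,B(\mu)Z(\mu)^2\big)^{1/3}\Big\}. \tag{3}
$$
*More generally, if $A$ is a $d\times d$ matrix with $\|A\|\le1$, then $W(A\mu)$ is at most the right side of (3) with $d$ replaced by $\|A\|_F^2$.*

---

**Algorithm 1.** An upper bound on AD.

**Require:** $\widehat P-\widehat Q=\sum_ic_i\delta_{x_i}$. Discard any $x_i=0$.

1. Compute rationals $\gamma\in[\|\Gamma\|,2\|\Gamma\|]$ and $\varepsilon'\in[\bar\varepsilon,2\bar\varepsilon]$.
2. Set $t_{ij}=\langle x_i,x_j\rangle/\|x_j\|^2$.
3. Let $\widetilde W$ be the maximum of $\sum_ic_iy_i$ subject to
$$|y_i|\le\|x_i\|,\qquad \big|y_i-|t_{ij}|y_j\big|\le\|x_i-t_{ij}x_j\|\quad\text{for all }i,j,$$
where each right side is rounded up to a rational by a factor of at most $\sqrt2$.

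**Return** $\mathrm{cert}=4\gamma+4\varepsilon'\widetilde W$.

---

Step 3 is a linear program, so the algorithm runs in polynomial time. Its guarantee is proved in Appendix B.3.

**Theorem 5.2.** *Let $D=disc_{adv}$. For every $\delta>0$,*
$$
D\le\mathrm{cert}\le8D+C_\delta N^\delta\min\Big\{N\sqrt d\,D,\ (\bar\varepsilon NdD^2)^{1/3}\Big\}. \tag{4}
$$

## 6. Hard instances

The next theorem shows that no efficient algorithm improves the exponents of $N$ in (4). The proof is in Appendix B.4.

**Theorem 6.1.** *Let $\alpha(b)<a<b$ and $\kappa>0$. There are $\eta>0$ and a randomized polynomial-time reduction from an NP-hard promise problem with the following properties. It outputs samples with $m=n$, $\Gamma=0$ and $d\le N^{\min\{\kappa,\eta/10\}}$. With probability at least $0.9$,*
$$
Z\ge N^{-a+\eta/4}\ \text{ on a yes-instance},\qquad Z\le N^{-b-\eta/4}\ \text{ on a no-instance}.
$$

**Remark 6.2.** The exponents have a simple interpretation. The reduction makes $f_\mu$ an average of about $N$ oscillating ridges, each of width and height about $\tau$. A solution of the original problem aligns many ridges and produces a value near $\tau$. Without a solution, each direction meets at most about $N\tau+1$ ridges, and their signs cancel. This leaves $\tau\sqrt{N\tau+1}/N$. For $\tau=N^{-a}$, the resulting exponent is $\min\{(1+3a)/2,\,1+a\}$, which inverts $\alpha$.

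## 7. Conclusion

For linear regression, an attack of any fixed radius turns an eigenvalue computation into a problem that is hard to approximate within a nearly linear factor. A transport relaxation achieves the best possible worst-case exponent of $N$ at every accuracy, when polynomial factors in $d$ are allowed. We have not determined whether the dimension factors in (3) are necessary, or whether the reduction can be made deterministic.

## Appendix A. Known results

**Lemma A.1 (Gap set cover [3]; see also [1]).** *Fix $c_0>1$. Given subsets $U_1,\dots,U_p$ of a finite set $\mathcal U$ and an integer $K$, it is NP-hard to distinguish the following cases.*

- *Yes: some $K$ of the sets partition $\mathcal U$.*
- *No: every cover of $\mathcal U$ uses at least $c_0K$ of the sets.*

**Lemma A.2 (Bernstein's inequality).** *Let $Y_1,\dots,Y_M$ be i.i.d., with $|Y_1|\le\beta$ and $\mathbb EY_1^2\le\sigma^2$. With probability at least $1-2e^{-u}$, their average is within $C(\sigma\sqrt{u/M}+\beta u/M)$ of its mean, where $C$ is absolute.*

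**Lemma A.3 (McShane's extension).** *Let $\mathcal L$ be a union of lines through the origin, and let $\phi:\mathcal L\to\mathbb R$ be $D$-Lipschitz and absolutely homogeneous. Then $x\mapsto\inf_{y\in\mathcal L}\{\phi(y)+D\|x-y\|\}$ extends $\phi$ to the whole space and has both properties.*

Homogeneity of the extension follows by substituting $ty$ for $y$ in the infimum.

## Appendix B. Proofs

### B.1. Proof of Proposition 4.2

Let $r^*$ be the conjugate exponent of $r$, and put $v=w-w'$. As in [20, Appendix B.9], Hölder's inequality gives
$$
\sup_{\|\tilde x-x\|_r\le\varepsilon}|\langle w,\tilde x\rangle-\langle w',x\rangle|=|\langle v,x\rangle|+\varepsilon\|w\|_{r^*}.
$$
Square this and integrate against $\mu=\widehat P-\widehat Q$. The constant term cancels, so
$$
disc_{adv}=\sup_{\|w\|,\|w'\|\le1}\big|v^\top\Gamma v+2\varepsilon\|w\|_{r^*}f_\mu(v)\big|.
$$
Since $\|v\|\le2$ and $\max_{\|w\|\le1}\varepsilon\|w\|_{r^*}=\bar\varepsilon$, the upper bound in (2) follows. Taking $w=0$ gives $disc_{adv}\ge\|\Gamma\|$.

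Next choose unit vectors $w_0,v_0$ with $\varepsilon\|w_0\|_{r^*}=\bar\varepsilon$ and $|f_\mu(v_0)|=Z$. Take $w=w_0/2$ and $w'=(w_0-v_0)/2$. Then $disc_{adv}\ge\bar\varepsilon Z/2-\|\Gamma\|/4$, and hence $\bar\varepsilon Z\le\frac52disc_{adv}$.

When $\Gamma=0$, the same calculation gives $disc^{apx}_{adv}=\sup_{\|v\|\le2}2\varepsilon\|v\|_{r^*}|f_\mu(v)|$. The last claim follows from $d^{-1/2}\|v\|\le\|v\|_{r^*}\le d^{1/2}\|v\|$. $\square$

### B.2. Proof of Theorem 5.1

We first prove the inequality in a fixed dimension, and then reduce to that case by a random projection. Fix an even integer $k\ge4$, and put $q=k/2+1$ and $s_l=2^{-l}$. In this subsection, constants $C$ depend only on $k$.

The first lemma is a form of the Radon inversion formula, as used in [17,18].

**Lemma B.1.** *Let $\psi\in C^\infty(\mathbb R^{k-1})$ be supported in the ball with center $z_0$ and radius $s$. Then, for all $z$,*
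$$
\psi(z)=\int_{S^{k-2}}\int_{\mathbb R}|\langle\theta,z\rangle-t|\,g(\theta,t)\,dt\,d\theta,
$$
*where $g(\theta,t)=0$ for $|t-\langle\theta,z_0\rangle|>s$, $\int g(\theta,t)\,dt=0$, and $\|g\|_{L^1}\le C\sqrt s\,\|\nabla^q\psi\|_{L^2}$.*

**Proof.** Let $R_\theta(t)$ be the integral of $\psi$ over the hyperplane $\langle\theta,z\rangle=t$. Its Fourier transform is $\omega\mapsto\widehat\psi(\omega\theta)$. Since $k-2$ is even, Fourier inversion in polar coordinates gives
$$\psi(z)=c_k\int_{S^{k-2}}R_\theta^{(k-2)}(\langle\theta,z\rangle)\,d\theta$$
for a real constant $c_k$. Every $u\in C_c^\infty(\mathbb R)$ satisfies $u(y)=\frac12\int|y-t|u''(t)\,dt$. We may therefore take $g(\theta,t)=\frac{c_k}2R_\theta^{(k)}(t)$, which has the stated support and zero integral. By Plancherel's theorem,
$$
\|g\|_{L^2}^2=C\iint\omega^{2k}|\widehat\psi(\omega\theta)|^2\,d\omega\,d\theta=C\int\|\xi\|^{k+2}|\widehat\psi(\xi)|^2\,d\xi=C\|\nabla^q\psi\|_{L^2}^2.
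$$
The Cauchy–Schwarz inequality on the support of $g$ finishes the proof. $\square$

The second lemma interpolates a Lipschitz function by linearly many smooth bumps, however close together the points are.

**Lemma B.2.** *Let $E\subset\mathbb R^{k-1}$ have at most $N$ points. Let $\varphi$ be 1-Lipschitz and supported in $\{\|z\|\le2\sqrt k\}$. Then $\varphi$ agrees on $E$ with a sum of at most $CN$ smooth functions, each assigned a level $l\ge0$, with the following properties.*

1. *A function $\psi$ of level $l$ is supported in a ball of radius $Cs_l$ contained in $\{\|z\|\le C\}$.*
2. *It satisfies $|\psi|\le Cs_l$ and $|\nabla^q\psi|\le Cs_l^{1-q}$.*
3. *Each point lies in the supports of at most $C$ functions of any one level.*

**Proof.** Choose nested sets $E_0\subset E_1\subset\cdots$, where $E_l$ is a maximal $s_l$-separated subset of $E$. Put $E_l=\emptyset$ for $l<0$. Fix a smooth $\chi_0\ge0$, supported in $[-1,1]^{k-1}$, whose integer translates sum to one.

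Let $\mathcal B_l$ consist of the functions $z\mapsto\chi_0(z/s_l-j)$, $j\in\mathbb Z^{k-1}$, that do not vanish identically on $E$. For $\chi\in\mathcal B_l$, choose $e_\chi\in E_l$ within distance $s_l$ of the support of $\chi$. Set
$$T_l=\sum_{\chi\in\mathcal B_l}\varphi(e_\chi)\chi.$$
On $E$ the functions in $\mathcal B_l$ sum to one. Hence, on $E$, we have $|T_l-\varphi|\le Cs_l$ and
$$
T_l-T_{l-1}=\sum_{\chi\in\mathcal B_l,\ \chi'\in\mathcal B_{l-1}}\big(\varphi(e_\chi)-\varphi(e_{\chi'})\big)\chi\chi'\qquad(l\ge1). \tag{B.1}
$$
Take the nonzero terms of $T_0$ as level $0$, and the nonzero terms on the right of (B.1) as level $l$. Their sum over all levels equals $\varphi$ on $E$.

A nonzero term in (B.1) has $\|e_\chi-e_{\chi'}\|\le C_1s_l$, and at least one of these two points lies in the support of $\varphi$. Together with $|\varphi|\le2\sqrt k$ for level $0$, this gives properties 1 and 2. Property 3 follows from the grid structure.

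It remains to count the terms. Level $0$ has at most $CN$. Fix an integer $j_0\ge1$ with $2^{j_0}>C_1$. In a nonzero term of (B.1), the points $e_\chi,e_{\chi'}$ are distinct members of $E_l$ at distance less than $s_{l-j_0}$. At least one of them therefore belongs to $E_l\setminus E_{l-j_0}$, and we charge the term to that point. A given point belongs to $E_l\setminus E_{l-j_0}$ for only $j_0$ values of $l$. At each such level it is charged at most $C$ times, since the supports involved lie within $Cs_l$ of it. The total is at most $CN$. $\square$

**Lemma B.3.** *Every signed measure $\nu$ with at most $N$ atoms in $\mathbb R^k$ satisfies*
$$W(\nu)\le C\min\big\{NZ(\nu),\ (NB(\nu)Z(\nu)^2)^{1/3}\big\}.$$

**Proof.** Write $\nu=\sum_ic_i\delta_{x_i}$, and let $\phi$ be 1-Lipschitz and absolutely homogeneous. Put
$$\omega_j(x)=(2\sqrt k\,|x^{(j)}|-\|x\|)_+,\qquad\omega=\sum_{j=1}^k\omega_j,$$
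where $x^{(j)}$ is the $j$-th coordinate. Then $\omega(x)\ge\|x\|\ge|\phi(x)|$. The functions $\phi_j=\phi\,\omega_j/\omega$, with $\phi_j(0)=0$, are therefore $C$-Lipschitz. They are absolutely homogeneous and sum to $\phi$. By symmetry it suffices to bound $\int\phi_k\,d\nu$.

Write $x_i=(x_i',x_i'')\in\mathbb R^{k-1}\times\mathbb R$. For a function $\psi$ on $\mathbb R^{k-1}$, define
$$I(\psi)=\sum_{i:\,x_i''\ne0}c_i|x_i''|\,\psi(x_i'/x_i'').$$
Then $\int\phi_k\,d\nu=I(\varphi)$, where $\varphi(z)=\phi_k(z,1)$ is $C$-Lipschitz and supported in $\{\|z\|\le2\sqrt k\}$. Also,
$$|I(\psi)|\le B(\nu)\|\psi\|_\infty. \tag{B.2}$$

Suppose that $\psi$ is smooth and supported in a ball of radius $s$ inside $\{\|z\|\le C\}$. Lemma B.1 gives
$$I(\psi)=\iint f_\nu\big((\theta,-t)\big)\,g(\theta,t)\,dt\,d\theta.$$
Atoms with $x_i''=0$ contribute nothing to the right side, because $\int g\,dt=0$. Since $|t|\le C$ on the support of $g$,
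$$|I(\psi)|\le CZ(\nu)\sqrt s\,\|\nabla^q\psi\|_{L^2}. \tag{B.3}$$

Apply Lemma B.2 to a constant multiple of $\varphi$ and the points $x_i'/x_i''$. A single function $\psi$ of level $l$ has
$$\|\nabla^q\psi\|_{L^2}^2\le Cs_l^{\,k-1}s_l^{\,2-2q}=C/s_l.$$
By (B.3) with $s=Cs_l$, it contributes at most $CZ(\nu)$. Summing over all the functions gives $|I(\varphi)|\le CNZ(\nu)$.

For the second bound, let $\psi_l$ be the sum of all functions of level $l$. Bounded overlap gives $\|\psi_l\|_\infty\le Cs_l$ and $\|\nabla^q\psi_l\|_{L^2}^2\le CN/s_l$. By (B.2), and by (B.3) with $s=C$,
$$
|I(\varphi)|\le C\sum_{l\ge0}\min\Big\{B(\nu)s_l,\ Z(\nu)\sqrt{N/s_l}\Big\}\le C\big(NB(\nu)Z(\nu)^2\big)^{1/3}.
$$
In the last step, split the sum where the two expressions are equal and sum two geometric series. $\square$

**Proof of Theorem 5.1.** We prove the statement for $A$, since $A=I$ gives (3). Choose an even $k\ge4$ with $2/(k-1)\le\delta$. Put $y_i=Ax_i$, and let $G$ be a $k\times d$ matrix of independent standard Gaussians.

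An orthonormal basis of a fixed plane is mapped by $G$ to independent Gaussian vectors $g,g'$. Every unit vector $y$ in that plane satisfies
$$\|Gy\|\ge2^{-1/2}\min\{\operatorname{dist}(g,\mathbb Rg'),\operatorname{dist}(g',\mathbb Rg)\}.$$
Each distance has the $\chi_{k-1}$ distribution. Hence $\min_y\|Gy\|<1/D$ has probability at most $CD^{-(k-1)}$ for $D\ge1$. The same bound holds for a fixed line.

Take $D=CN^{2/(k-1)}$ with $C$ large. By a union bound and Markov's inequality, each of the following fails with probability at most $1/4$:

- $\|Gy\|\ge\|y\|/D$ for all $i,j$ and all $y\in\operatorname{span}(y_i,y_j)$;
- $\|GA\|_F\le2\sqrt k\,\|A\|_F$;
- $B(GA\mu)\le4\sqrt k\,B(\mu)$.

Fix $G$ with all three properties, and let $\nu=GA\mu$. Since $f_\nu(v)=f_\mu(A^\top G^\top v)$, we have $Z(\nu)\le2\sqrt k\|A\|_FZ(\mu)$.

On $\mathcal L=\bigcup_i\mathbb Ry_i$, the map $G$ is injective and has a $D$-Lipschitz inverse. If $\phi$ is 1-Lipschitz and absolutely homogeneous, Lemma A.3 extends $\phi\circ(G|_{\mathcal L})^{-1}$ to a $D$-Lipschitz absolutely homogeneous function on $\mathbb R^k$. Thus $W(A\mu)\le D\,W(\nu)$, and Lemma B.3 completes the proof. $\square$

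### B.3. Proof of Theorem 5.2

We claim that $W\le\widetilde W\le2W$. Every function $\phi$ in the definition of $W$ gives a feasible point $y_i=\phi(x_i)$, which proves the first inequality.

Conversely, given a feasible point, set $\phi(tx_i)=|t|y_i$. Take $u\in\mathbb Rx_i$ and $u''\in\mathbb Rx_j$, and let $u'$ be the orthogonal projection of $u$ onto $\mathbb Rx_j$. The two kinds of constraints give
$$
|\phi(u)-\phi(u'')|\le\sqrt2\,\big(\|u-u'\|+\|u'-u''\|\big)\le2\|u-u''\|.
$$
So $\phi$ is well defined and 2-Lipschitz on the union of the lines. Lemma A.3 gives $\widetilde W\le2W$.

By (2) and $Z\le W$, we now have $D\le\mathrm{cert}\le8\|\Gamma\|+16\bar\varepsilon W$. Apply (3), using $B\le2$, $\|\Gamma\|\le D$ and $\bar\varepsilon Z\le\frac52D$. $\square$

### B.4. Proof of Theorem 6.1

**(I) Parameters.** Put $b^*(t)=\min\{1+t,(1+3t)/2\}$. The assumption gives $a>0$ and $b<b^*(a)$. Choose rationals $a'>0$ and $\eta\in(0,1/2)$ with
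$$a'+\eta\le a,\qquad b^*(a')\ge b+\eta.$$
Let $L=\lceil2/a'\rceil$. Constants $c,C>0$ below depend only on these fixed parameters.

Take an instance of Lemma A.1 with $c_0=2/\eta$. By adding empty sets, we may assume that $|\mathcal U|\le p$, that $1\le K\le p$, and that $p$ is large. Let $M$ be a fixed power of $p$ such that
$$p\le M^{\min\{\kappa/2,\ a'/4,\ \eta/20\}}.$$
Choose dyadic rationals $\tau,\theta\in(0,1)$, with $O(\log M)$ bits, such that
$$
\tfrac12M^{-a'}\le\tau\le M^{-a'},\qquad\tfrac12M^{-\eta/2}\le(1-\theta)^K\le M^{-\eta/2}.
$$
These choices ensure that
$$(4p\tau)^L\le1/M,\qquad(1-\theta)^{c_0K}\le1/M. \tag{B.4}$$

**(II) The ridge profile.** Let $(\Delta g)(t)=g(t)-g(t+\tau)$, and let
$$\Lambda(t)=|t-\tau|-2|t|+|t+\tau|=2(\tau-|t|)_+.$$
Define
$$
\Psi(t)=\Delta^L\Lambda(t)=\sum_{j=0}^{L+2}(-1)^j\binom{L+2}j\,|t+(j-1)\tau|.
$$
Then $\Psi(0)=2\tau$ and $|\Psi|\le2^{L+1}\tau$, and $\Psi$ is supported in an interval of length $(L+2)\tau$.

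Let $\xi$ be a sum of $L$ independent uniform variables on $[0,1]$. We claim that, for every real $t$ and every $|\lambda|\ge1/(2p)$,
$$
|\mathbb E\Psi(t+\lambda\xi)|\le2\tau/M,\qquad\mathbb E\Psi(t+\lambda\xi)^2\le Cp\tau^3. \tag{B.5}
$$
To see this, let $(Jg)(t)=\int_0^1g(t+\lambda u)\,du$. An interval and its translate by $\tau$ have symmetric difference of length at most $2\tau$, so $\|\Delta Jg\|_\infty\le(2\tau/|\lambda|)\|g\|_\infty$. The operators commute, and hence
$$|\mathbb E\Psi(t+\lambda\xi)|=|(\Delta J)^L\Lambda(t)|\le2\tau(4p\tau)^L\le 2\tau/M.$$
The second bound in (B.5) holds because $\lambda\xi$ has density at most $2p$.

**(III) The samples.** Work in dimension $d=p+1$, with standard basis $e_0,\dots,e_p$. For $u\in\mathcal U$, put $g_u=\sum_{j:u\in U_j}e_j-e_0$. Define the random vector
$$X=\sum_{u\in\mathcal U}\xi_ug_u+\sum_{j=1}^p\sigma_j\xi'_je_j.$$
Here the $\xi_u$ and $\xi_j'$ are copies of $\xi$, the $\sigma_j$ are Bernoulli with mean $\theta$, and all are independent. Note that $\|X\|\le3Lp^2$. Let
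$$
F_X(v)=\sum_{j=0}^{L+2}(-1)^j\binom{L+2}j\,\big|\langle v,X+(j-1)\tau e_0\rangle\big|.
$$
If $v_0=0$, then $F_X(v)=0$. Otherwise,
$$F_X(v)=|v_0|\,\Psi(\langle z,X\rangle),\qquad z=v/v_0. \tag{B.6}$$

Draw independent copies $X_1,\dots,X_M$, and put $\bar F=\frac1M\sum_iF_{X_i}$ and $R=5Lp^2$. For every $i$ and $0\le j\le L+2$, take $\binom{L+2}j$ copies of
$$y=(X_i+(j-1)\tau e_0)/R,$$
which lies in the unit ball. Apply Example 4.1 to each copy. If $j$ is even, put $\frac57y,\frac57y$ in the source sample and $\frac17y,y$ in the target sample. If $j$ is odd, exchange the two roles.

The resulting samples have $m=n=2^{L+3}M$ and $\Gamma=0$. Their dimension is at most $p^2\le N^{\min\{\kappa,\eta/10\}}$, and
$$Z=\frac{\max_{\|v\|\le1}|\bar F(v)|}{7\cdot2^{L+2}R}. \tag{B.7}$$

**(IV) Yes-instances.** Let $\mathcal J$ index a partition by $K$ sets, and put $z=e_0+\sum_{j\in\mathcal J}e_j$. Then $\langle z,g_u\rangle=0$ for all $u$, so
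$$\langle z,X\rangle=\sum_{j\in\mathcal J}\sigma_j\xi_j'.$$
With probability $(1-\theta)^K$, all these $\sigma_j$ vanish and $F_X(z)=2\tau$. For every other value of $\sigma$, condition on all but one of the variables $\xi_j'$ that occur in the sum, and apply (B.5). This gives
$$\mathbb EF_X(z)\ge\tau M^{-\eta/2}-2\tau/M.$$
By Chebyshev's inequality, $\bar F(z)$ is within $C\tau M^{-1/2}$ of its mean with probability at least $0.9$. Since $\|z\|\le\sqrt{p+1}$, equation (B.7) then yields
$$Z\ge c\,p^{-5/2}M^{-a'-\eta/2}\ge cM^{-a+3\eta/8}. \tag{B.8}$$

**(V) No-instances.** Fix any $z$ with $z_0=1$. Given $\sigma$, the variable $\langle z,X\rangle$ is a linear combination of independent copies of $\xi$. We claim that, except with probability $1/M$ over $\sigma$, one of its coefficients has absolute value at least $1/(2p)$.

This is immediate if $|\langle z,g_u\rangle|\ge1/2$ for some $u$. Otherwise $\sum_{j:u\in U_j}z_j>1/2$ for every $u$, so the sets $U_j$ with $z_j\ge1/(2p)$ cover $\mathcal U$. There are at least $c_0K$ such sets. By (B.4), all their $\sigma_j$ vanish with probability at most $1/M$. This proves the claim.

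It follows from (B.5) and (B.6) that, for every $\|v\|\le1$,
$$
|F_X(v)|\le C\tau,\qquad|\mathbb EF_X(v)|\le C\tau/M,\qquad\mathbb EF_X(v)^2\le C\tau^2(p\tau+1/M).
$$
Take an $M^{-a'-2}$-net of the unit ball with at most $\exp(Cp\log M)$ points. Apply Lemma A.2 and a union bound on this net. The function $\bar F$ is $Cp^2$-Lipschitz, so passing from the net to the ball adds at most $C\tau/M$. With probability at least $0.9$,
$$
\max_{\|v\|\le1}|\bar F(v)|\le Cp\log M\Big(\frac{\tau^{3/2}}{\sqrt M}+\frac\tau M\Big)\le Cp\,(\log M)\,M^{-b^*(a')}.
$$
By (B.7),
$$Z\le C(\log M)M^{-b-\eta}. \tag{B.9}$$

**(VI) Finite precision.** Truncate each uniform variable to $O(\log M)$ bits, so that each $X_i$ moves by at most $M^{-b-2}$. Build the samples from the truncated vectors. Then $\Gamma=0$ still holds exactly, and $Z$ changes by at most $2M^{-b-2}$. The reduction now runs in polynomial time. Since $N=2^{L+4}M$, the bounds (B.8) and (B.9) give the theorem for large $p$. $\square$

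### B.5. Proofs of Theorem 4.4 and its corollaries

**Proof of Theorem 4.4.** For part 1, note that $\alpha(b)>0$, and choose $\delta>0$ with $a+\delta<\alpha(b)-\kappa/2$. If $disc_{adv}\ge N^{-a}$, then $\mathrm{cert}\ge N^{-a}$. If $disc_{adv}\le N^{-b}$, then (4) and $\bar\varepsilon\le\varepsilon\sqrt d$ give
$$
\mathrm{cert}\le8N^{-b}+C_{\delta,\varepsilon}N^{\delta+\kappa/2}\min\{N^{1-b},N^{(1-2b)/3}\}=O\big(N^{\delta+\kappa/2-\alpha(b)}\big).
$$
This is smaller than $N^{-a}$ by a power of $N$, so Algorithm 1 separates the two cases.

For part 2, use the samples of Theorem 6.1. By Proposition 4.2, both $disc_{adv}$ and $disc_{adv}^{apx}$ lie between $\frac25\varepsilon Z/\sqrt d$ and $8\varepsilon\sqrt d\,Z$. Since $\sqrt d\le N^{\eta/20}$, the margin $N^{\eta/4}$ absorbs these factors. $\square$

**Proof of Corollary 4.5.** The upper bound follows from (4). For hardness, apply Theorem 4.4 with $a=1$, $b=2-\delta/2$ and $\kappa=\delta/(4c)$. Here $\alpha(b)<1$, and the gap $N^{1-\delta/2}$ exceeds $N^{1-\delta}d^c$. $\square$

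**Proof of Corollary 4.6.** Hardness follows from $\alpha(b)=0$ for $b\le1/2$.

For the algorithm, choose a rational $a'$ with $a<a'<(2b-1)/5$, and a rational $\lambda$ within a factor two of $N^{-2a'}$. Put
$$\Sigma=\int xx^\top\,d(\widehat P+\widehat Q),\qquad A=\Sigma(\Sigma+\lambda I)^{-1}.$$
The matrix $A$ is rational and symmetric, with $\|A\|\le1$. Every eigenvalue $s$ of $\Sigma$ satisfies $(s+\lambda)^2\ge4s\lambda$, and $\operatorname{tr}\Sigma\le2$. Therefore
$$\|A\|_F^2\le\frac1{2\lambda},\qquad\|(I-A)\Sigma(I-A)\|\le\frac\lambda4.$$
Let $\mu=\widehat P-\widehat Q$. For $\|v\|\le1$, the Cauchy–Schwarz inequality gives
$$|f_\mu(v)-f_{A\mu}(v)|\le\int|\langle(I-A)v,x\rangle|\,d(\widehat P+\widehat Q)\le\sqrt{\lambda/2}.$$
By (2), the quantity
$$4\|\Gamma\|+4\varepsilon\big(W(A\mu)+\sqrt\lambda\big)$$
is an upper bound on $disc_{adv}$. It can be computed within a constant factor as in Algorithm 1.

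Suppose that $disc_{adv}\le N^{-b}$. Then $\|\Gamma\|$ and $Z$ are $O(N^{-b})$, and Theorem 5.1 gives
$$W(A\mu)=O\big(N^{\delta+(1+2a'-2b)/3}\big).$$
Since $5a'<2b-1$, this is $O(N^{-a'})$ for small $\delta$. The computed bound is then $O(N^{-a'})$, which separates the two cases. $\square$
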